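\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\hS}{\widehat S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent Proof: }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf An adaptive Uzawa algorithm of optimal order for nonsymmetric\\ generalized saddle point problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We improve the convergence theorem of [H. Shen, H. Xiang, arXiv:1408.5550] for generalized saddle point problems whose leading block $A$ has a positive definite symmetric part. Let $\alpha$ measure the nonsymmetry of $A$, and let $\kappa_0$ and $\kappa_3$ be the condition numbers of the two preconditioned subsystems. The rate stated there corresponds to order $\alpha^4\kappa_0^5\kappa_3$ matrix--vector operations per digit of accuracy, with parameters that depend on $\alpha$ and $\kappa_0$. For the same iteration, with other parameters, we prove the order $\alpha^4\kappa_0^2\kappa_3$. Our main result is a predictor--corrector Uzawa algorithm which reduces the error by a factor $\varepsilon$ in $O(\alpha\sqrt{\kappa_0\kappa_3}\log(2\alpha\kappa_0\kappa_3/\varepsilon))$ operations. It uses products with both $A$ and $A^T$, stores a fixed number of vectors, and needs no estimate of $\alpha$ or of any spectrum. For $\kappa_0\ge2$, $\kappa_3\ge4$ and small $\varepsilon$, we prove that no deterministic method based on matrix--vector operations has a dimension-independent bound of smaller order.
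\end{abstract}

\section{Introduction}

Let $H_1=\mathbb R^n$ and $H_2=\mathbb R^m$ carry the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. This paper is about the iterative solution of
\begin{equation}\label{sys}
\begin{bmatrix}A&B\\B^T&-D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
\end{equation}
where $A_s=(A+A^T)/2$ is symmetric positive definite (spd), $D$ is symmetric positive semidefinite, and $B^TA^{-1}B+D$ is nonsingular.

Discretized Oseen and Navier--Stokes equations are the standard source of such systems. Bramble, Pasciak and Vassilev \cite{BPV} analyzed inexact Uzawa algorithms for \eqref{sys} with $D=0$, and Cao \cite{Cao} treated $D\ne0$. Both assume suitably scaled preconditioners. For symmetric $A$, Hu and Zou \cite{HZ} introduced relaxation parameters that are computed during the iteration. Ito, Xiang and Zou \cite{IXZ} and Shen and Xiang \cite{SX} carried this idea over to generalized and nonsymmetric problems.

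As in \cite{BPV,SX}, the nonsymmetry is measured by a constant $\alpha\ge1$ with
\begin{equation}\label{sector}
\ip{Au}{v}\le\alpha\ip{A_su}{u}^{1/2}\ip{A_sv}{v}^{1/2}\qquad\text{for all }u,v.
\end{equation}
Two spd preconditioners are given, $A_0$ on $H_1$ and $\hS$ on $H_2$. Let $\lambda$ and $\Lambda$ satisfy
\begin{equation}\label{prec}
\lambda A_0\le A_s\le\Lambda A_0,\qquad 0<\lambda\le1\le\Lambda,\qquad \kappa_0=\Lambda/\lambda .
\end{equation}
Such constants always exist, and the hypothesis of \cite{SX} is the case $\lambda=1$. One can take $\kappa_0=\mathrm{cond}(A_0^{-1}A_s)$ after scaling $A_0$ by any one Rayleigh quotient. The matrices $M=B^TA_0^{-1}B+D$ and $H=B^TA_s^{-1}B+D$ are spd, and we put $\kappa_3=\mathrm{cond}(\hS^{-1}M)$. An \emph{operation} is the product of a vector with one of $A$, $A^T$, $B$, $B^T$, $D$, $A_0^{-1}$, $\hS^{-1}$. Arithmetic is exact throughout.

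Our starting point is the following iteration.

\head{Algorithm 1.1} (Shen--Xiang \cite[Algorithm 3.1]{SX}). From $x_0\in H_1$, $y_0\in H_2$ and constants $\omega,\delta>0$, compute
\begin{align*}
x_{i+1}&=x_i+\omega A_0^{-1}(f-Ax_i-By_i),& g_i&=B^Tx_{i+1}-Dy_i-g,\\
y_{i+1}&=y_i+\delta\tau_i\hS^{-1}g_i,& \tau_i&=\frac{\ip{g_i}{\hS^{-1}g_i}}{\ip{M\hS^{-1}g_i}{\hS^{-1}g_i}} .
\end{align*}
When $g_i=0$, the value of $\tau_i$ is immaterial.
\medskip

For $\lambda=1$, Theorem 3.1 of \cite{SX} asserts convergence when $\delta<1/2$ and $\omega$ is below a threshold not exceeding $1/(3\alpha^2\kappa_0^2)$. For $\delta<1/(4\alpha^2\kappa_0^2)$ it states a convergence factor $\bar\rho$, which is the positive root of $t^2-\omega(\frac12-\Delta)t-(1-\frac\omega2)$ with $\Delta=2\delta/(\kappa_0(\kappa_3+1))$. Evaluating this polynomial at $t=1$ gives
\begin{equation}\label{old}
1-\bar\rho\le\omega\Delta\le\frac1{6\alpha^4\kappa_0^5\kappa_3}.
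\end{equation}
Thus the stated rate is slow, and the choice of parameters requires bounds for $\alpha$ and $\kappa_0$. Also, the norm in the proof changes with $i$, and consecutive norms are not compared. We do not use that theorem.

Better orders are known in special cases; we quote them per digit of accuracy. For the single equation $Ax=f$, Widlund's method \cite{Wid} needs order $\alpha$ steps, each with an exact solve with $A_s$. Without such solves, the explicit accelerated splitting of Chen and Wei \cite{CW} has order $\sqrt{\kappa_0}$ plus a term from the skew-symmetric part, and this term can reach $\kappa_0\sqrt{\alpha^2-1}$. For symmetric $A$ and $D=0$, the optimal order $\sqrt{\kappa_0\kappa_3}$ is attained with known spectral bounds by Salim, Condat, Kovalev and Richt\'arik \cite{SCKR}, building on Scaman et al.\ \cite{Sca}; see also \cite{CW2}, and \cite{KB} for general convex--concave problems with bilinear coupling. For strongly monotone operators under consensus constraints, the optimal bound of \cite{Kov} is linear in the ratio of the Lipschitz and monotonicity constants. In our notation it is $\alpha\kappa_0\sqrt{\kappa_3}$.

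We show that order $\alpha\sqrt{\kappa_0\kappa_3}$ is attainable for every system \eqref{sys}, without knowledge of any of these constants (Theorem 3.1). The algorithm follows each inexact Uzawa step by a corrector and, unlike Algorithm 1.1, also multiplies by $A^T$. For $\kappa_0\ge2$ and $\kappa_3\ge4$, no deterministic method has a better dimension-independent order, even if it knows the constants (Theorem 4.1).

The ingredients have a long history. We use the augmented Lagrangian \cite{FG} and adaptive Chebyshev preconditioning \cite{AMO}. The corrector is an extragradient step \cite{Kor} with backtracking \cite{Kho}, ordered as in \cite{LV}. The lower bound adapts the network construction of \cite{Sca} and the rotation argument of \cite{Nem,OX}. What we add is the matching pair of bounds for the nonsymmetric problem, together with a set of tests in which each failure identifies the parameter to be changed.

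Section 2 proves convergence of Algorithm 1.1 in a fixed norm. Section 3 defines and analyzes the new algorithm. Section 4 constructs the worst-case example. The main notation is collected below.

\begin{center}
\begin{tabular}{l}\hline
$G_s=(G+G^T)/2$; \ $\|z\|_G=\ip{Gz}{z}^{1/2}$ for symmetric $G\ge0$\\
$M=B^TA_0^{-1}B+D$, \ $H=B^TA_s^{-1}B+D$\\
$\sigma,\Sigma$: smallest and largest eigenvalue of $\hS^{-1}M$; \ $\kappa_3=\Sigma/\sigma$\\
$h$: smallest eigenvalue of $\hS^{-1}H$; \ $\kappa_1=\mathrm{cond}(\hS^{-1}H)$\\
$\kappa=\min(\kappa_1,\kappa_3)$, \ $Q=\alpha\sqrt{\kappa_0\kappa}$\\
$e_i^x=x-x_i$, \ $e_i^y=y-y_i$, \ $\cE_i=(\|e_i^x\|_{A_0}^2+\|e_i^y\|_M^2)^{1/2}$\\\hline
\end{tabular}
\end{center}

\section{Analysis of the one-step Uzawa algorithm with relaxation parameter}

In this section we study Algorithm 1.1. We begin with a change of variables, used again in Section 3, which removes $D$ and both preconditioners. Put
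\[
\cA=\begin{bmatrix}A_0^{-1/2}AA_0^{-1/2}&0\\0&I\end{bmatrix},\quad
\cB=\begin{bmatrix}A_0^{-1/2}B\\D^{1/2}\end{bmatrix}\hS^{-1/2},\quad
\varphi=\begin{bmatrix}A_0^{-1/2}f\\0\end{bmatrix},
\]
and $\psi=\hS^{-1/2}g$. If $(x,y)$ solves \eqref{sys}, then $\xi=(A_0^{1/2}x,-D^{1/2}y)$ and $\eta=\hS^{1/2}y$ solve
\begin{equation}\label{norm}
\cA\xi+\cB\eta=\varphi,\qquad \cB^T\xi=\psi .
\end{equation}
Clearly $\lambda I\le\cA_s\le\Lambda I$, and
\[
\cB^T\cB=\hS^{-1/2}M\hS^{-1/2},\qquad \cB^T\cA_s^{-1}\cB=\hS^{-1/2}H\hS^{-1/2}.
\]

\head{Lemma 2.1} (i) For $s>0$ and $\theta\ge0$, the matrix $s\cA+\theta\cB\cB^T$ satisfies \eqref{sector} with the same $\alpha$. In particular $\|\cA z\|^2\le\alpha^2\Lambda\ip{\cA z}{z}$ and $\|\cA\|\le\alpha\Lambda$.\\
(ii) We have $\lambda h\le\sigma$ and $\Sigma\le\kappa_0\kappa\,\lambda h$. Hence $\kappa_3\le\kappa_0\kappa$.

\pf Since $\alpha\ge1$, every symmetric positive semidefinite matrix satisfies \eqref{sector}. The inequality is preserved by congruences and, by the Cauchy--Schwarz inequality, by sums. This gives (i); for the bound on $\|\cA z\|$ take $u=z$ and $v=\cA z$.

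Next, $\lambda\cA_s^{-1}\le I\le\Lambda\cA_s^{-1}$ gives $\lambda H\le M\le\Lambda H$. So $\lambda h\le\sigma\le\Lambda h$ and $\Sigma\le\Lambda\kappa_1h$. Also $\Sigma=\kappa_3\sigma\le\Lambda\kappa_3h$. This proves (ii). \eop

\head{Theorem 2.1} Assume \eqref{sector}, and \eqref{prec} with $\lambda=1$. If
\[
0<\omega<\frac2{\alpha^2\kappa_0},\qquad 0<\delta\le\frac{\omega}{32}\,(2-\omega\alpha^2\kappa_0)^2,
\]
then for every spd $\hS$ the errors of Algorithm 1.1 satisfy
\[
\cE_i\le K\rho^i\cE_0,\qquad \rho=1-\frac{\delta}{5\alpha^2\kappa_0\kappa_3}.
\]
Here $K$ is bounded by a fixed polynomial in $\alpha$, $\kappa_0$, $\kappa_3$ and $(2-\omega\alpha^2\kappa_0)^{-1}$.

\pf Put $c=(2-\omega\alpha^2\kappa_0)/4\in(0,\frac12)$. Then $\omega<2$, $4c\omega\le1$ and $\delta\le c^2\omega/2\le c\omega/4\le1/16$. By Lemma 2.1,
\[
\|(I-\omega\cA)z\|^2\le\|z\|^2-4c\omega\ip{\cA z}{z},\qquad\text{so}\qquad\|I-\omega\cA\|\le1-2c\omega .
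\]
Define
\[
w_i=(A_0^{1/2}e^x_{i+1},-D^{1/2}e_i^y),\qquad \zeta_i=\hS^{1/2}e_i^y,\qquad u_i=\cA w_i+\cB\zeta_i .
\]
The second block of $u_i$ is zero, and $\hS^{-1/2}g_i=-\cB^Tw_i$. Hence
\[
\zeta_{i+1}=\zeta_i+\delta\tau_i\cB^Tw_i,\qquad \tau_i=\|\cB^Tw_i\|^2/\|\cB\cB^Tw_i\|^2\ge1/\Sigma,
\]
where we take $\tau_i=1/\Sigma$ if $g_i=0$. From $\|\cB^Tw_i\|^2\le\|\cB\cB^Tw_i\|\|w_i\|$ we get
\begin{equation}\label{tau}
\tau_i^2\|\cB\cB^Tw_i\|^2=\tau_i\|\cB^Tw_i\|^2\le\|w_i\|^2 .
\end{equation}
So $\cB(\zeta_{i+1}-\zeta_i)$ has norm at most $\delta\|w_i\|$. Write this vector as $d'+d''$, with $d'$ supported in the first block and $d''$ in the second. The algorithm gives
\[
w_{i+1}=w_i-\omega(u_i+d')-d'',\qquad u_{i+1}=(I-\omega\cA)(u_i+d'),
\]
and therefore
\begin{equation}\label{rec}
\begin{split}
\|u_{i+1}\|&\le(1-2c\omega)(\|u_i\|+\delta\|w_i\|),\\
\|w_{i+1}-w_i\|&\le\omega\|u_i\|+2\delta\|w_i\| .
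\end{split}
\end{equation}

Call the index $i$ \emph{settled} if $\|u_i\|\le c\|w_i\|$. If $i$ is not settled, then \eqref{rec} and $\delta/c\le c\omega/2$ give
\begin{equation}\label{out}
\|u_{i+1}\|\le(1-\tfrac32c\omega)\|u_i\|\le\rho\|u_i\| .
\end{equation}
If $i$ is settled, then \eqref{rec} gives
$\|u_{i+1}\|\le c(1-\frac32c\omega)\|w_i\|\le c\|w_{i+1}\|$, so all later indices are settled.

For settled $i$, put $a_i=\ip{\cA w_i}{w_i}\ge\|w_i\|^2$. Since $\cB\zeta_i=u_i-\cA w_i$,
\begin{equation}\label{in}
\ip{\cB\zeta_i}{w_i}\le-\tfrac12a_i,\qquad
\tfrac12\|w_i\|\le\|\cB\zeta_i\|\le\tfrac32\alpha\sqrt{\kappa_0a_i}.
\end{equation}
Combining \eqref{tau}, \eqref{in} and $\|\cB\zeta_i\|^2\ge\sigma\|\zeta_i\|^2$, we obtain
\begin{equation}\label{dec}
\|\zeta_{i+1}\|^2\le\|\zeta_i\|^2-\delta(1-\delta)\tau_ia_i
\le\Big(1-\frac{5\delta}{12\alpha^2\kappa_0\kappa_3}\Big)\|\zeta_i\|^2\le\rho^2\|\zeta_i\|^2 .
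\end{equation}

Finally let $N_i=\|u_i\|+\|w_i\|$. Up to factors of the kind allowed for $K$, the number $N_i$ is comparable to $\|u_i\|$ when $i$ is not settled, and by \eqref{in} to $\sqrt\sigma\|\zeta_i\|$ when $i$ is settled. There is at most one transition between the two cases, and $N_{i+1}\le3N_i$ always holds by \eqref{rec}. So \eqref{out} and \eqref{dec} give $N_i\le K\rho^iN_0$. The theorem follows, with a larger $K$, from $\|e^x_{i+1}\|_{A_0}\le N_i$, $\|e_i^y\|_M\le\alpha\kappa_0N_i$ and $N_0\le K\cE_0$. \eop

\head{Remark:} 1. With $\omega=1/(\alpha^2\kappa_0)$ and $\delta=\omega/32$ we get $1-\rho=1/(160\alpha^4\kappa_0^2\kappa_3)$, which improves the order in \eqref{old} by $\kappa_0^3$. Our bound on $\delta$ tends to zero with $\omega$, so Theorem 2.1 does not cover every pair $(\omega,\delta)$ admitted in \cite{SX}.

2. The bound on $\omega$ is sharp. Suppose that three of the unknowns are uncoupled from the rest, that $A_0=I$ on them, and that on them
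\[
A=\mathrm{diag}\Big(1,\ \kappa_0\begin{bmatrix}1&t\\-t&1\end{bmatrix}\Big),\qquad t=\sqrt{\alpha^2-1}.
\]
Their error is multiplied by $I-\omega A$, whose eigenvalues have moduli $|1-\omega|$ and $(1-2\omega\kappa_0+\omega^2\alpha^2\kappa_0^2)^{1/2}$. So convergence requires $\omega<2/(\alpha^2\kappa_0)$, and the convergence factor then exceeds $1-2/(\alpha^2\kappa_0)$. To get below order $\alpha^2\kappa_0$, the iteration itself has to be changed.

\section{Analysis of the adaptive predictor--corrector Uzawa algorithm}

We now define the new algorithm and prove the main theorem. After a shift of the unknowns we may take $x_0=0$ and $y_0=0$. We state the algorithm for \eqref{norm}, and then explain how to run it without matrix square roots.

There are four variable parameters: a scaling $s$, a penalty $\theta$, a relaxation parameter $\omega$ and an odd integer $k$. They determine
\[
C=s\cA+\theta\cB\cB^T,\qquad W=I+C_s,\qquad P=p_k(W),\qquad \tau=\frac{\theta}{6\omega}.
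\]
The polynomial $p_k$, of degree $k-1$, is defined through the Chebyshev polynomial $T_k$ by
\[
t\,p_k(t)=1-T_k\Big(\frac{L+1-2t}{L-1}\Big)\Big/T_k\Big(\frac{L+1}{L-1}\Big),\qquad L=2k^2 .
\]
Thus $Pw$ is the result of $k$ steps of the three-term Chebyshev iteration for $Wz=w$ on the interval $[1,L]$, started from zero. Lemma 3.1 will show that $P$ is always spd. The residuals of a pair $(\xi',\eta')$ are
\[
v(\xi')=\cB^T\xi'-\psi,\qquad u(\xi',\eta')=s(\varphi-\cA\xi'-\cB\eta')-\theta\cB\, v(\xi') .
\]

\head{Algorithm 3.1} Set $\xi_0=0$, $\eta_0=0$, $s=1$, $\omega=1/4$, $k=1$, and $\theta=\|v_*\|^2/\|\cB v_*\|^2$ for any nonzero $v_*\in H_2$. For $i=0,1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Uzawa step.} Compute, row by row,
\begin{align*}
u&=u(\xi_i,\eta_i),&\tilde\xi&=\xi_i+\omega Pu,\\
\tilde v&=v(\tilde\xi),&\tilde\eta&=\eta_i+(\tau/s)\tilde v,\\
\tilde u&=u(\tilde\xi,\tilde\eta),& z&=P\tilde u,\qquad d=u-\tilde u .
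\end{align*}
\item \emph{Tests.} Check the inequalities below in order. At the first failure, make the indicated change and return to Step 1 with the same $\xi_i,\eta_i$. We call this a \emph{rejection}.
\[
\begin{array}{lll}
\text{(T1)}&\|Pw\|_W^2\le\frac32\|w\|_P^2\ \text{ for } w=u,\,d,\,CPu,\,CPd; & k\leftarrow2k+1\\[3pt]
\text{(T2)}&\omega\|CPw\|_P\le\frac12\|w\|_P\ \text{ for } w=u,\,d; & \omega\leftarrow\omega/2\\[3pt]
\text{(T3)}&\ip{Cz}{z}\ge\|z\|^2; & s\leftarrow2s\\[3pt]
\text{(T4)}&4\theta\|\cB\tilde v\|_P^2\ge\|\tilde v\|^2; & \theta\leftarrow2\theta
\end{array}
\]
\item \emph{Corrector.} Set $\xi_{i+1}=\xi_i+\omega z$ and $\eta_{i+1}=\tilde\eta$.
\end{enumerate}
The approximation $x_i$ is $A_0^{-1/2}$ times the first block of $\xi_i$, and $y_i=\hS^{-1/2}\eta_i$.
\medskip

To avoid square roots, store the vector $(A_0^{-1/2}a,-D^{1/2}b)$ as $(a,b)$, and the vector $\hS^{-1/2}c$ as $c$. Then $\varphi$ and $\psi$ are stored as $(f,0)$ and $g$, and the matrices act by
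\begin{align*}
\cA&:(a,b)\mapsto(AA_0^{-1}a,b),&\cB&:c\mapsto(B\hS^{-1}c,-\hS^{-1}c),\\
\cA^T&:(a,b)\mapsto(A^TA_0^{-1}a,b),&\cB^T&:(a,b)\mapsto B^TA_0^{-1}a-Db .
\end{align*}
The inner products become $\ip{A_0^{-1}a}{a'}+\ip{Db}{b'}$ and $\ip{\hS^{-1}c}{c'}$, and the approximations are $A_0^{-1}a$ and $\hS^{-1}c$. A pass through Steps 1 and 2 therefore costs $O(k)$ operations and vector updates. The number of stored vectors is an absolute constant.

\head{Theorem 3.1} Let $A_0$ and $\hS$ be spd, let \eqref{sector} and \eqref{prec} hold, and put $Q=\alpha\sqrt{\kappa_0\min(\kappa_1,\kappa_3)}$. Then Algorithm 3.1 makes at most $7\log_2(2Q)$ rejections in total, and
\begin{equation}\label{rate}
\cE_i\le(2Q)^{c_1}\Big(1-\frac1{768\,\alpha}\Big)^i\cE_0\qquad(i\ge0).
\end{equation}
For every $0<\varepsilon<1$, it reaches $\cE_i\le\varepsilon\cE_0$ within
\begin{equation}\label{cost}
c_2\,Q\log(2Q/\varepsilon)
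\end{equation}
operations, counting all Chebyshev steps and all rejected passes. The constants $c_1$ and $c_2$ are absolute.
\medskip

The proof rests on three lemmas. The first provides lower bounds for $P$ that hold even when the interval $[1,L]$ is too short.

\head{Lemma 3.1} (i) For every odd $k$ we have $P\ge\frac12W^{-1}$ and $PWP\ge\frac12P$.\\
(ii) If $W\le2k^2I$, the inequality in (T1) holds for all $w$.\\
(iii) If a vector $w$ satisfies the inequality in (T1), then $\|w\|_P^2\le\frac32\|w\|_{W^{-1}}^2$.

\pf We have
\[
T_k\Big(\frac{L+1}{L-1}\Big)=\cosh\Big(k\log\frac{\sqrt L+1}{\sqrt L-1}\Big)\ge\cosh\frac{2k}{\sqrt L}=\cosh\sqrt2\ge2 .
\]
So $\frac12\le tp_k(t)\le\frac32$ on $[1,L]$. For $t>L$ we have $tp_k(t)>1$, because $T_k$ is negative on $(-\infty,-1)$ when $k$ is odd. Since $W\ge I$, parts (i) and (ii) follow. Part (iii) follows from $\|w\|_P^2\le\|Pw\|_W\|w\|_{W^{-1}}$. \eop

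The second lemma shows that no parameter overshoots, in whatever order the rejections occur.

\head{Lemma 3.2} Throughout Algorithm 3.1,
\begin{gather*}
1\le s\le\frac2\lambda,\qquad \frac1\Sigma\le\theta\le\frac6{\lambda h},\qquad \frac1{6\alpha}\le\omega\le\frac14,\\
W\le9\kappa_0\kappa I,\qquad k\le6\sqrt{\kappa_0\kappa}.
\end{gather*}
The total number $n_r$ of rejections satisfies $2^{n_r}\le(2Q)^7$.

\pf We have $\ip{Cz}{z}\ge s\lambda\|z\|^2$. So (T3) can fail only when $s<1/\lambda$, and hence $s\le2/\lambda$.

It follows that $W\le F+\theta\cB\cB^T$ with $F=(3/\lambda)\cA_s$. Put $G=\theta\cB^TF^{-1}\cB$, so that $G\ge(\theta\lambda h/3)I$. Lemma 3.1(i) and the Sherman--Morrison--Woodbury formula give
\[
\theta\cB^TP\cB\ge\tfrac12\theta\cB^T(F+\theta\cB\cB^T)^{-1}\cB=\tfrac12G(I+G)^{-1}.
\]
The right side is at least $\frac14I$ when $\theta\ge3/(\lambda h)$, and then (T4) holds. The initial $\theta$ lies in $[1/\Sigma,1/\sigma]$, and $1/\sigma\le1/(\lambda h)$. Hence $\theta\le6/(\lambda h)$ at all times.

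By Lemma 2.1(ii),
\[
\|W\|\le1+s\Lambda+\theta\Sigma\le1+2\kappa_0+6\kappa_0\kappa\le9\kappa_0\kappa .
\]
By Lemma 3.1(ii), (T1) can fail only when $2k^2<9\kappa_0\kappa$. In that case $2k+1\le6\sqrt{\kappa_0\kappa}$.

Test (T2) is reached only after (T1) has been passed. Lemma 2.1(i) and $C_s\le W$ give $\|Cz'\|_{W^{-1}}\le\alpha\|z'\|_W$ for all $z'$. For $w=u,d$, apply Lemma 3.1(iii) to $CPw$ and then (T1) to $w$:
\[
\|CPw\|_P^2\le\tfrac32\|CPw\|_{W^{-1}}^2\le\tfrac32\alpha^2\|Pw\|_W^2\le\tfrac94\alpha^2\|w\|_P^2 .
\]
So (T2) can fail only when $\omega>1/(3\alpha)$, and hence $\omega\ge1/(6\alpha)$.

Each rejection at least doubles one of $s$, $\theta$, $1/\omega$, $k$. Using $1/\lambda\le\kappa_0$ and Lemma 2.1(ii), we conclude that
\[
2^{n_r}\le2\kappa_0\cdot6\kappa_0\kappa\cdot\tfrac32\alpha\cdot6\sqrt{\kappa_0\kappa}\le108\,Q^5\le(2Q)^7 .
\]
\eop

For fixed parameters we measure a residual pair $r=(u,v)$ in the norm
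\[
\|r\|_*^2=\|u\|_P^2+\mu\|v\|^2,\qquad \mu=\frac\tau\omega=\frac{\theta}{6\omega^2},
\]
and write $\ip{\cdot}{\cdot}_*$ for its inner product.

\head{Lemma 3.3} Suppose that all four tests are passed. Let $r$ and $r_+$ be the residual pairs of $(\xi_i,\eta_i)$ and $(\xi_{i+1},\eta_{i+1})$, both formed with the parameters of this pass. Then
\[
\|r_+\|_*^2\le(1-\omega/64)\|r\|_*^2 .
\]

\pf Put $\tilde r=(\tilde u,\tilde v)$, $a=\|\tilde u\|_P$ and $b=\|r-\tilde r\|_*$. Note that $\|d\|_P\le b$. The definitions give
\begin{equation}\label{diff}
\begin{split}
r-r_+&=(\omega Cz+\tau\cB\tilde v,\ -\omega\cB^Tz),\\
r_+-\tilde r&=(\omega CPd,\ -\omega\cB^TPd),\\
d&=\omega CPu+\tau\cB\tilde v .
\end{split}
\end{equation}
We estimate the terms of the identity
\begin{equation}\label{id}
\|r_+\|_*^2=\|r\|_*^2-2\ip{r-r_+}{\tilde r}_*-b^2+\|r_+-\tilde r\|_*^2 .
\end{equation}
Since $\mu\omega=\tau$, the two terms containing $\tilde v$ in the inner product cancel. By (T3) and Lemma 3.1(i),
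\[
\ip{r-r_+}{\tilde r}_*=\omega\ip{Cz}{z}\ge\frac\omega2\|z\|_W^2\ge\frac\omega4a^2 .
\]
By (T2), $\theta\cB\cB^T\le W$ and (T1),
\[
\|r_+-\tilde r\|_*^2=\omega^2\|CPd\|_P^2+\frac\theta6\|\cB^TPd\|^2\le\frac14\|d\|_P^2+\frac16\|Pd\|_W^2\le\frac12b^2 .
\]
So \eqref{id} yields
\begin{equation}\label{gain}
\|r_+\|_*^2\le\|r\|_*^2-\tfrac12(\omega a^2+b^2).
\end{equation}

It remains to bound $\|r\|_*$ by $a$ and $b$. The last line of \eqref{diff} and (T2) give
\[
\tau\|\cB\tilde v\|_P\le b+\tfrac12\|u\|_P\le\tfrac12(a+3b).
\]
Since $\theta\mu=6\tau^2$, test (T4) gives $\mu\|\tilde v\|^2\le24\tau^2\|\cB\tilde v\|_P^2$. Hence $\sqrt\mu\|\tilde v\|\le\frac52(a+3b)$, and
\[
\|r\|_*\le b+a+\sqrt\mu\|\tilde v\|\le\tfrac72a+\tfrac{17}2b .
\]
By the Cauchy--Schwarz inequality and $\omega\le1/4$,
\[
\|r\|_*^2\le\Big(\frac{49}{4\omega}+\frac{289}4\Big)(\omega a^2+b^2)\le\frac{32}\omega(\omega a^2+b^2).
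\]
Inserting this in \eqref{gain} proves the lemma. \eop

\emph{We now prove Theorem 3.1.} The bound on the rejections is in Lemma 3.2. The norm $\|\cdot\|_*$ changes at each rejection, so we compare the different norms through
\[
\Phi=\|u\|_{W^{-1}}^2+\mu\|v\|^2,
\]
evaluated at the current iterate with the current parameters. By Lemma 3.1, we always have $\Phi\le2\|r\|_*^2$, and we have $\|r\|_*^2\le\frac32\Phi$ at the start of an accepted pass. By Lemma 3.3 and $\omega\ge1/(6\alpha)$, a run of $j$ consecutive accepted passes therefore multiplies $\Phi$ by at most $3(1-1/(384\alpha))^j$.

Consider next a rejection. It does not increase $W^{-1}$, and $\theta\cB\cB^T\le W$ gives
\[
\|\theta\cB v\|_{W^{-1}}^2\le\theta\|v\|^2\le\mu\|v\|^2 .
\]
There are four cases.
\begin{itemize}
\item Changing $k$ leaves $\Phi$ unchanged.
\item Halving $\omega$ multiplies $\mu$ by $4$, and $\Phi$ by at most $4$.
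\item Doubling $s$ replaces $u$ by $2u+\theta\cB v$, and multiplies $\Phi$ by at most $6$.
\item Doubling $\theta$ replaces $u$ by $u-\theta\cB v$ and doubles $\mu$. It multiplies $\Phi$ by at most $4$.
\end{itemize}
Let $\Phi_0$ be the initial value of $\Phi$, and $\Phi_i$ its value just after $(\xi_i,\eta_i)$ has been computed. There are at most $n_r+1$ runs, so
\begin{equation}\label{phi}
\Phi_i\le3\cdot18^{n_r}\Big(1-\frac1{384\alpha}\Big)^i\Phi_0\le3(2Q)^{35}\Big(1-\frac1{768\alpha}\Big)^{2i}\Phi_0 .
\end{equation}

We now compare $\Phi_i$ with $\cE_i$. Put $e=\xi-\xi_i$ and $e'=\cB(\eta-\eta_i)$. Then
\[
u=Ce+se',\qquad v=-\cB^Te,\qquad \cE_i\le\|e\|+\|e'\| .
\]
By Lemmas 2.1 and 3.2, $I\le W\le9Q^2I$ and $\|C\|\le9\alpha\kappa_0\kappa\le9Q^2$. Initially $s=1$, $\mu=\frac83\theta$ and $\|e\|,\|e'\|\le\cE_0$. Thus
\begin{equation}\label{up}
\Phi_0\le\|u\|^2+\tfrac83\|e\|_W^2\le124\,Q^4\cE_0^2 .
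\end{equation}

For general $i$, write $e=e_1+e_2$ with $e_1$ in the range of $\cB$ and $\cB^Te_2=0$. Since $\mu\ge\theta\ge1/\Sigma$,
\[
\|u\|\le3Q\Phi_i^{1/2},\qquad \|e_1\|^2\le\|v\|^2/\sigma\le\kappa_3\Phi_i\le Q^2\Phi_i .
\]
From $\ip{u}{e_2}=s\ip{\cA e}{e_2}$ and $s\ge1$ we get $\lambda\|e_2\|\le\|u\|+\alpha\Lambda\|e_1\|$. So $\|e_2\|\le4Q^3\Phi_i^{1/2}$ and $\|e\|\le5Q^3\Phi_i^{1/2}$. Then $\|e'\|\le\|u\|+\|C\|\|e\|\le48Q^5\Phi_i^{1/2}$, and
\begin{equation}\label{low}
\cE_i\le53\,Q^5\Phi_i^{1/2}.
\end{equation}
Inequalities \eqref{phi}, \eqref{up} and \eqref{low} give \eqref{rate}.

By \eqref{rate} and Lemma 3.2, the accuracy $\varepsilon$ is reached after $O(\alpha\log(2Q/\varepsilon))$ passes, accepted or rejected. Each pass costs $O(k)=O(\sqrt{\kappa_0\kappa})$ operations. This proves \eqref{cost}. \eop

\head{Remark:} Algorithm 3.1 does not need to know whether $\hS$ was designed for $M$ or for $H$, since the smaller of the two condition numbers enters \eqref{cost}. After the last rejection, it is a stationary linear iteration whose convergence factor along the computed sequence is bounded in terms of $\alpha$ alone.

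\section{A worst-case example}

In this section we show that the order in \eqref{cost} is best possible. A \emph{deterministic method} receives $f$, $g$, the dimensions and the numbers $\alpha,\kappa_0,\kappa_3$. It has access to the matrices only through operations. Each operation, the vector to which it is applied, and the final output $(\hat x,\hat y)$ may be arbitrary functions of the information received so far. This class contains Algorithms 1.1 and 3.1, as well as full GMRES and nested Krylov methods built from the same operations.

\head{Theorem 4.1} Let $\alpha\ge1$, $\kappa_0\ge2$, $\kappa_3\ge4$, and let $N\ge0$ be an integer. For every deterministic method that performs at most $N$ operations, there is a system \eqref{sys} with $f\neq0$, $g=0$, $D=0$, $A_0=I$ and $\hS=I$ such that \eqref{sector} holds, $I\le A_s\le\kappa_0I$, $\mathrm{cond}(M)\le\kappa_3$, and
\[
\big(\|x-\hat x\|^2+\|y-\hat y\|_M^2\big)^{1/2}\ge\frac1{100}\exp\Big(-\frac{16N}{\alpha\sqrt{\kappa_0\kappa_3}}\Big)\big(\|x\|^2+\|y\|_M^2\big)^{1/2}.
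\]
The dimensions of this system depend only on $N,\alpha,\kappa_0,\kappa_3$.

\pf The example is a one-dimensional convection--diffusion scheme in which each grid value is replaced by a row of unknowns that are constrained to be equal.

\emph{Step 1: the matrices.} Put
\[
\ell=\lfloor\sqrt{\kappa_3}/2\rfloor\ge1,\qquad c=\frac{\kappa_0-1}2\ge\frac12,\qquad b=\sqrt{(\alpha^2-1)\kappa_0}.
\]
For $j\in\mathbb Z$, row $j$ is a path with nodes $(j,p)$, $1\le p\le3\ell$. The entries of $x$ are attached to the nodes, and those of $y$ to the edges of these paths. The matrix $B^T$ forms the differences $x_{j,p+1}-x_{j,p}$. On each row, $M=B^TB$ is $\mathrm{tridiag}(-1,2,-1)$ of order $3\ell-1$. Its condition number is $\cot^2(\pi/(6\ell))\le4\ell^2\le\kappa_3$.

Let $I_j=\{1,\dots,\ell\}$ for odd $j$, and $I_j=\{2\ell+1,\dots,3\ell\}$ for even $j$. For $p\in I_j$, pair the node $(j,p)$ with the node $(j+1,p)$. These pairs are disjoint. Let $A$ be block diagonal, with the block
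\[
\begin{bmatrix}1+c&b-c\\-b-c&1+c\end{bmatrix}
\]
on each pair, and the entry $1$ on every other node. The symmetric part of this block has eigenvalues $1$ and $\kappa_0$. On a pair we therefore have
\[
A_s^{-1/2}AA_s^{-1/2}=I+\frac b{\sqrt{\kappa_0}}\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
which has norm $\alpha$. So \eqref{sector} and $I\le A_s\le\kappa_0I$ hold for every finite principal submatrix of $A$.

\emph{Step 2: a slowly decaying solution.} Define $\gamma>0$ by
\begin{equation}\label{gam}
2c(\cosh\gamma-1)+2b\sinh\gamma=3,
\end{equation}
and put $q=e^{-\gamma}$. Then $c\gamma^2\le3$ and $2b\gamma\le3$. Hence $\alpha^2\kappa_0=b^2+2c+1\le b^2+4c\le16/\gamma^2$, and
\begin{equation}\label{gb}
\gamma\le\sqrt6,\qquad\gamma\le\frac4{\alpha\sqrt{\kappa_0}} .
\end{equation}
Let $x^*_{j,p}=q^j$, so that $B^Tx^*=0$. By \eqref{gam}, the entries of $Ax^*$ on row $j$ add up to
\[
\ell q^j\big(3+2c+(b-c)q-(b+c)q^{-1}\big)=0 .
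\]
On each row, the range of $B$ consists of the vectors with zero sum. So there is a unique $y^*$ with $Ax^*+By^*=0$. Up to reversal of the path, the restrictions of $x^*$ and $By^*$ to row $j$ are $q^j$ times their restrictions to row $0$. Thus row $j$ contributes a fixed multiple of $q^{2j}$ to the sum of squares of $x^*$ and $By^*$.

Now keep only the rows $0,\dots,J$. Let $f$ equal $(b+c)/q$ at the nodes $(0,p)$ with $p\in I_{-1}$, and zero elsewhere. Let $(x,y)$ solve this finite system with right-hand side $(f,0)$. The restriction of $(x^*,y^*)$ solves it with right-hand side $(f+f',0)$, where $\|f'\|=\sqrt\ell\,|b-c|q^{J+1}$. The difference $(x',y')$ satisfies $\ip{Ax'}{x'}=\ip{f'}{x'}$. Hence $\|x'\|\le\|f'\|$ and $\|By'\|\le(1+\alpha\kappa_0)\|f'\|$, and both tend to zero as $J\to\infty$.

Put $j_0=\lfloor(2N+1)/(\ell+1)\rfloor+1$. We can thus fix $J\ge N+1$ so large that the part $(x^{\rm t},y^{\rm t})$ of $(x,y)$ on the rows $j\ge j_0$ satisfies
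\begin{equation}\label{tail}
\|x^{\rm t}\|^2+\|By^{\rm t}\|^2\ge\tfrac14q^{2j_0}\big(\|x\|^2+\|By\|^2\big).
\end{equation}

\emph{Step 3: propagation.} Give the node $(j,p)$ the level
\[
j(\ell+1)+\min\{\mathrm{dist}(p,I_{j-1}),\,\ell+1\},
\]
and give each edge the smaller of the levels of its ends. Paired nodes have the same level, and neighbours in a row differ in level by at most one. Let $X_t\subset H_1$ and $Y_t\subset H_2$ consist of the vectors supported on levels at most $t$. Then
\begin{equation}\label{lev}
f\in X_0,\quad AX_t\subset X_t,\quad A^TX_t\subset X_t,\quad B^TX_t\subset Y_t,\quad BY_t\subset X_{t+1}.
\end{equation}
Moreover $X_t\ne X_{t+1}$ and $Y_t\ne Y_{t+1}$ for $0\le t\le2N$.

\emph{Step 4: rotation.} This step follows the argument of \cite{Nem,OX}. For orthogonal $U,V$ with $Uf=f$, the system with blocks $UAU^T$, $UBV^T$ and right-hand side $(f,0)$ satisfies the same hypotheses. Its solution is $(Ux,Vy)$. We claim that for each $t\le N$ there are $U,V$ such that, on this system, the arguments and results of the first $t$ operations lie in $UX_{2t}$ or $VY_{2t}$.

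For $t=0$ take the identities. Suppose the claim holds for $t<N$, and let $w$ be the argument of the next operation. Assume $w\in H_1$; the other case is the same with $V$ and $Y$. Since $X_{2t}\ne X_{2t+1}$, there is an orthogonal $R$ which fixes $UX_{2t}$ pointwise and satisfies $w\in RUX_{2t+1}$. Replace $U$ by $RU$. The vector $f$ and all earlier arguments and results in $H_1$ are fixed by $R$ and $R^T$. So the first $t$ operations return the same results as before, and the method again chooses the same operation and the same $w$. By \eqref{lev}, the new result lies in $UX_{2t+2}$ or $VY_{2t+2}$. This proves the claim.

After the last operation, apply the same rotation step to $\hat x$ and to $\hat y$. We obtain $U^T\hat x\in X_{2N+1}$ and $V^T\hat y\in Y_{2N+1}$. These vectors vanish on the rows $j\ge j_0$. The error norm is invariant under the rotations and does not couple different rows, so \eqref{tail} shows that the relative error is at least $\frac12q^{j_0}$.

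Since $\ell+1\ge\max(2,\sqrt{\kappa_3}/2)$, we have $j_0\le\frac32+4N/\sqrt{\kappa_3}$. The theorem now follows from \eqref{gb} and $e^{-3\sqrt6/2}>1/50$. \eop

\head{Remark:} Let $\kappa_0\ge2$ and $\kappa_3\ge4$. By Theorem 4.1, a deterministic method that reaches relative error $\varepsilon$ on all systems with constants at most $\alpha,\kappa_0,\kappa_3$ needs at least $\frac1{16}\alpha\sqrt{\kappa_0\kappa_3}\log\frac1{100\varepsilon}$ operations in the worst case. Together with Theorem 3.1, this shows that for $\varepsilon\le\min\{10^{-4},(\alpha\sqrt{\kappa_0\kappa_3})^{-1}\}$ the optimal worst-case number of operations is
\[
\Theta\big(\alpha\sqrt{\kappa_0\kappa_3}\,\log(1/\varepsilon)\big).
\]

\section{Conclusion}

Shen and Xiang \cite{SX} stated a rate of order $\alpha^4\kappa_0^5\kappa_3$ for their adaptive Uzawa algorithm. For that iteration we proved the order $\alpha^4\kappa_0^2\kappa_3$ in a fixed norm, and convergence on the sharp range of $\omega$ when $\delta$ is small enough. With a corrector, a penalty and a Chebyshev preconditioner, all tuned during the iteration, the order drops to $\alpha\sqrt{\kappa_0\kappa_3}$ and no spectral input is needed. For $\kappa_0\ge2$ and $\kappa_3\ge4$, this is the best dimension-independent order for the total number of operations of a deterministic method. Our results are worst-case bounds in exact arithmetic. We have not optimized the constants or tested the algorithm numerically, and we have not determined the optimal order when products with $A^T$ are unavailable.

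\end{document}
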